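\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem*{poincare}{Poincar\'e inequality}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Var}{Var}

\title{MMSE Denoisers as Implicit Gradient Steps: \\ A Short Proof of Convergence to the Proximal Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Repeatedly denoising a point and averaging it with the observation computes the proximal operator of the negative log-prior. Pesme, Meanti, Arbel and Mairal proved this, with rate $O(\ln k/k)$, for log-concave priors whose log-density has a bounded third derivative. Their proof follows the minimisers of smoothed objectives along the heat flow and relies on a parabolic maximum principle. We give a one-page proof of their theorem, under the same assumptions and with smaller constants. The Poincar\'e inequality shows that the MMSE denoiser is almost an implicit gradient step on the unsmoothed negative log-prior, and the resulting errors add up to a harmonic sum. The argument also shows that the logarithm cannot be removed from the bound.
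\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, an image is recovered from degraded measurements with the help of a prior density $p$ on $\R^d$. Splitting methods for \emph{Maximum a Posteriori (MAP)} estimation use the prior through its proximal operator. For $y\in\R^d$ and $\tau>0$, they need the point
\begin{equation}\label{eq:prox}\tag{Prox}
x^\star := \prox_{-\tau\ln p}(y) = \arg\min_{x\in\R^d}\ \tfrac12\|x-y\|^2-\tau\ln p(x).
\end{equation}
This point is a posterior mode. A denoiser trained with the square loss approximates a posterior mean instead, namely the minimum mean square error estimator
\[
\MMSE_\sigma(z) := \E[X\mid X+\sigma\varepsilon=z],\qquad X\sim p,\quad \varepsilon\sim\mathcal N(0,I_d)\ \text{independent}.
\]
\citet{pesme} showed how to get the mode from the means. They start from $x_0=y$ and iterate
\begin{equation}\label{eq:rec}\tag{MMSE Averaging}
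\begin{gathered}
x_{k+1}=(1-\alpha_k)\,\MMSE_{\sigma_k}(x_k)+\alpha_k y,\\
\alpha_k=\frac1{k+2},\qquad \sigma_k^2=\frac{\tau}{k+1}.
\end{gathered}
\end{equation}
Suppose that $p$ is positive and log-concave, and that $\|\nabla^3\ln p\|_F\le M$. Their main result (Theorem~1 there) is that, for $k\ge1$,
\begin{equation}\label{eq:original}
\|x_k-x^\star\|\le\frac{\ln k+7}{k+1}\Big[\|y-x^\star\|+\tau^2M\sqrt d\Big].
\end{equation}
No upper bound on the Hessian of $-\ln p$ is required, so the rate holds however badly the prior is conditioned.

\paragraph{Our contribution: a one-page proof of the convergence rate.}
We obtain \eqref{eq:original} by reading the denoiser as an \emph{implicit} gradient step on $V:=-\ln p$. Proposition~\ref{prop:residual} states that its output $m=\MMSE_\sigma(z)$ solves the equation
\[
m=z-\sigma^2\nabla V(m)
\]
up to an error of at most $\frac12\sigma^4M\sqrt d$. Without this error, the iterates would travel along the segment from $y$ to $x^\star$. Since $V$ is convex, the errors are never amplified, and it only remains to add them up.

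\begin{tcolorbox}[colback=white!95!gray,colframe=black,boxrule=0.8pt,arc=3pt]
Under the assumptions of \citet{pesme}, Theorem~\ref{thm} gives, for all $k\ge1$,
\[
\Big\|x_k-x^\star-\frac{y-x^\star}{k+1}\Big\|\le\frac{1+\ln k}{2(k+1)}\,\tau^2M\sqrt d .
\]
This implies \eqref{eq:original}. Beyond calculus, the proof uses only the classical Poincar\'e inequality for strongly log-concave densities.
\end{tcolorbox}

\section{Related Works}

The only earlier proof of \eqref{eq:original} that we know of is the one by \citet{pesme}. They view the recursion as gradient descent on the objectives $\frac12\|x-y\|^2-\tau\ln p_\sigma(x)$, where $p_\sigma$ is the density of $X+\sigma\varepsilon$, and they control the motion of the minimiser as $\sigma$ decreases. \citet{lagier} extend the algorithm to general inverse problems, again by tracking smoothed minimisers. \citet{vert} study its behaviour with learned scores, and \citet{hurault} analyses Plug-and-Play schemes whose noise level decreases to a positive limit.

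A second line of work compares posterior means with proximal points at a given noise level. For log-concave priors, \citet{darbon} give bounds and representation formulas, including the integration by parts identity \eqref{eq:ibp} from which we start. The closest result to Proposition~\ref{prop:residual} is Theorem~4.1 of \citet{morales}. In our notation, it gives $\|\MMSE_\sigma(z)-\prox_{\sigma^2V}(z)\|\le\sigma^4Ld$ when $\nabla^2V$ is $L$-Lipschitz in operator norm. Since $L$ can equal $M$, using it would lose a factor $\sqrt d$ in \eqref{eq:original}. We avoid this loss by centring the Hessian and applying the Poincar\'e inequality to its entries. Such averages are also used as inexact proximal steps by \citet{contador}.

The optimisation ideas below are classical. The recursion has the anchored form of \citet{halpern}. Our comparison sequence comes from the resolvent identity for monotone operators, and it appears in \citet{pesme} as the exact trajectory for Gaussian priors. We accumulate errors as in the inexact proximal point method of \citet{rockafellar}.

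\section{Main Result: A Direct Route to the Proximal Operator}

We first describe the trajectory that exact implicit steps would produce. We then bound the defect of the denoiser from such a step, and deduce the rate. The two assumptions are those of \citet{pesme}.

\begin{ass}\label{ass:convex}
The density $p$ is positive everywhere on $\R^d$, and $V=-\ln p$ is convex.
\end{ass}

\begin{ass}\label{ass:third}
The function $V$ is three times differentiable, and
\[
M:=\sup_{x\in\R^d}\|\nabla^3V(x)\|_F=\sup_{x\in\R^d}\Big(\sum_{i,j,\ell}\big(\partial_{ij\ell}V(x)\big)^2\Big)^{1/2}<\infty .
\]
\end{ass}

\subsection{From MMSE Averaging to Implicit Gradient Steps}

The objective in \eqref{eq:prox} is strongly convex, and its unique minimiser satisfies $y-x^\star=\tau\nabla V(x^\star)$. We compare the iterates with the points
\begin{equation}\label{eq:line}
\bar x_k:=x^\star+\frac{y-x^\star}{k+1}.
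\end{equation}
By the choice of $\sigma_k$ and $\alpha_k$, these points satisfy $\bar x_0=y$ and
\begin{equation}\label{eq:ideal}
x^\star+\sigma_k^2\nabla V(x^\star)=\bar x_k,
\qquad\qquad
\bar x_{k+1}=(1-\alpha_k)\,x^\star+\alpha_ky .
\end{equation}
Thus an implicit gradient step of size $\sigma_k^2$ sends $\bar x_k$ exactly to $x^\star$, and averaging with $y$ then gives $\bar x_{k+1}$. In other words, $(\bar x_k)$ is the \ref{eq:rec} sequence with the denoiser replaced by the implicit step.

\subsection{Accuracy of the Denoiser as an Implicit Step}

The next result measures the cost of this replacement.

\begin{proposition}[Residual of the implicit step]\label{prop:residual}
Under Assumptions~\ref{ass:convex} and~\ref{ass:third}, for all $\sigma>0$ and $z\in\R^d$, the point $m=\MMSE_\sigma(z)$ satisfies
\[
\big\|m+\sigma^2\nabla V(m)-z\big\|\le\tfrac12\,\sigma^4M\sqrt d .
\]
\end{proposition}

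The proof is in Appendix~\ref{app:prelim}. For a Gaussian prior the residual is zero, as the posterior mean and mode then coincide.

\subsection{Convergence of the Iterates}

Write $H_k:=\sum_{j=1}^k1/j$, so that $H_0=0$ and $H_k\le1+\ln k$ for $k\ge1$.

\begin{theorem}[Convergence along a segment]\label{thm}
Under Assumptions~\ref{ass:convex} and~\ref{ass:third}, for all $y\in\R^d$, $\tau>0$ and $k\ge1$, the \ref{eq:rec} iterates started at $x_0=y$ satisfy
\begin{equation}\label{eq:main}
\|x_k-\bar x_k\|\le\frac{H_k}{2(k+1)}\,\tau^2M\sqrt d .
\end{equation}
Consequently,
\begin{equation}\label{eq:rate}
\|x_k-x^\star\|\le\frac1{k+1}\Big[\|y-x^\star\|+\frac{1+\ln k}{2}\,\tau^2M\sqrt d\Big],
\end{equation}
and in particular \eqref{eq:original} holds.
\end{theorem}

\paragraph{Sketch of proof.}
Integration by parts writes the residual in Proposition~\ref{prop:residual} as $\sigma^2$ times a posterior covariance between the position and the Hessian of $V$. By the Poincar\'e inequality, the position fluctuates by at most $\sigma\sqrt d$ and the Hessian by at most $\sigma M$. Only the fluctuations of the Hessian enter, which is why its size plays no role. Monotonicity of $\nabla V$ then shows that $(k+1)\|x_k-\bar x_k\|$ grows by at most $\tau^2M\sqrt d/(2k+2)$ at step $k$. Appendix~\ref{app:proof} gives the full argument.

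\paragraph{Comparison with the original proof.}
Besides the analysis of gradient descent on a moving objective, the proof of \citet{pesme} needs:
\begin{itemize}
\item convergence of the smoothed minimisers as $\sigma\to0$;
\item a differential equation for their path, an a priori bound on it, and a Lipschitz estimate;
\item a parabolic inequality for $\|\nabla^3\ln p_\sigma\|_F^2$;
\item a maximum principle for this inequality, proved with It\^o's formula;
\item existence and non-explosion for the associated stochastic differential equation.
\end{itemize}
All of these steps disappear here, because we never differentiate $\ln p_\sigma$ and our comparison path is explicit. The outside input is no stronger than theirs. They use the Pr\'ekopa--Leindler inequality, from which the Poincar\'e inequality follows in a few lines (Appendix~\ref{app:poincare}).

\paragraph{Tightness of the bound.}
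For $M=0$, \eqref{eq:main} recovers the Gaussian identity $x_k=\bar x_k$ of \citet{pesme}, so the first term of \eqref{eq:rate} is exact. Appendix~\ref{app:tight} shows that the coefficient $H_k/(2k+2)$ in \eqref{eq:main} is also optimal for each $k$, already in dimension one. A bound of the form \eqref{eq:original} that holds for all admissible priors must therefore contain the logarithm.

\paragraph{Extensions to approximate scores and affine subspaces.}
The two extensions considered by \citet{pesme} follow from the same computation (Appendix~\ref{app:ext}). Score errors of size $\xi$ add at most $\tau\xi$ to the bounds. For a prior carried by an affine subspace, $d$ can be replaced by the dimension of that subspace.

\section{Conclusion}

The convergence of \ref{eq:rec} reduces to one estimate at a fixed noise level: the posterior mean solves the optimality equation of the posterior mode up to $\frac12\sigma^4M\sqrt d$. This gives the theorem of \citet{pesme} at full strength and explains its logarithm as a harmonic sum of residuals. Log-concavity enters through the Poincar\'e inequality for the posterior and through the monotonicity of $\nabla V$. An extension of this argument to more realistic priors would need substitutes for these two properties.

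\begin{thebibliography}{99}

\bibitem[Bobkov and Ledoux(2000)]{bobkov}
S.~G. Bobkov and M.~Ledoux.
From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities.
\emph{Geometric and Functional Analysis}, 10:1028--1052, 2000.

\bibitem[Brascamp and Lieb(1976)]{brascamp}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\emph{Journal of Functional Analysis}, 22:366--389, 1976.

\bibitem[Contador et~al.(2026)]{contador}
G.~Contador, P.~P\'erez-Aros, and E.~Vilches.
Sharp bounds for stochastic proximal and projection estimators via radial dominance.
arXiv:2607.08670, 2026.

\bibitem[Cordero-Erausquin(2005)]{cordero}
D.~Cordero-Erausquin.
On Berndtsson's generalization of Pr\'ekopa's theorem.
\emph{Mathematische Zeitschrift}, 249:401--410, 2005.

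\bibitem[Darbon and Langlois(2021)]{darbon}
J.~Darbon and G.~P. Langlois.
On Bayesian posterior mean estimators in imaging sciences and Hamilton--Jacobi partial differential equations.
\emph{Journal of Mathematical Imaging and Vision}, 63:821--854, 2021.

\bibitem[Halpern(1967)]{halpern}
B.~Halpern.
Fixed points of nonexpanding maps.
\emph{Bulletin of the American Mathematical Society}, 73:957--961, 1967.

\bibitem[Hurault(2026)]{hurault}
S.~Hurault.
Convergent plug-and-play image restoration with annealed noise levels.
arXiv:2609.32393, 2026.

\bibitem[Lagier et~al.(2026)]{lagier}
A.~Lagier, V.~Tosel, A.~Gagneux, M.~Massias, and S.~Martin.
Principled MAP estimation for inverse problems: bridging the gap between convergence and performance.
arXiv:2609.37529, 2026.

\bibitem[Morales et~al.(2026)]{morales}
D.~Morales, P.~P\'erez-Aros, and E.~Vilches.
Convergence rates for stochastic proximal and projection estimators.
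arXiv:2602.06750, 2026.

\bibitem[Pesme et~al.(2025)]{pesme}
S.~Pesme, G.~Meanti, M.~Arbel, and J.~Mairal.
MAP estimation with denoisers: Convergence rates and guarantees.
\emph{Advances in Neural Information Processing Systems}, 38, 2025. arXiv:2507.15397.

\bibitem[Pr\'ekopa(1973)]{prekopa}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem[Rockafellar(1976)]{rockafellar}
R.~T. Rockafellar.
Monotone operators and the proximal point algorithm.
\emph{SIAM Journal on Control and Optimization}, 14:877--898, 1976.

\bibitem[Vert et~al.(2026)]{vert}
K.~Vert, G.~Meanti, S.~Pesme, M.~Arbel, and J.~Mairal.
Beyond MMSE: Enhancing PnP restoration with ProxiMAP.
arXiv:2605.16396, 2026.

\end{thebibliography}

\newpage
\appendix

\paragraph{Organisation of the appendix.}
\begin{enumerate}
\item Appendix~\ref{app:proof} contains the whole proof of Theorem~\ref{thm}.
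\item Appendix~\ref{app:more} contains complements that this proof does not need: the tightness example, the two extensions, and a derivation of the Poincar\'e inequality.
\end{enumerate}

\section{Proofs of Proposition~\ref{prop:residual} and Theorem~\ref{thm}}\label{app:proof}

\subsection{Preliminary results}\label{app:prelim}

We use the following standard consequence of \citet[Theorem~4.1]{brascamp}.

\begin{poincare}
Let $U\in C^2(\R^d)$ satisfy $\nabla^2U\succeq\sigma^{-2}I_d$, and let $Z$ have density proportional to $e^{-U}$. Then every Lipschitz function $h:\R^d\to\R$ satisfies
\begin{equation}\label{eq:poincare}
\Var h(Z)\le\sigma^2\,\E\|\nabla h(Z)\|^2 .
\end{equation}
\end{poincare}

\begin{proof}[Proof of Proposition~\ref{prop:residual}]
Let $U(x):=V(x)+\|x-z\|^2/(2\sigma^2)$, and let $Z$ have density proportional to $e^{-U}$. By Bayes' rule, $m=\E Z$. Since $\nabla^2U\succeq\sigma^{-2}I_d$, the density of $Z$ has Gaussian decay. By Assumption~\ref{ass:third}, $\nabla^2V$ is Lipschitz and $\nabla V$ grows at most quadratically. All the integrals below therefore converge absolutely.

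The identity $\int\nabla(e^{-U})=0$ says that $\E\nabla U(Z)=0$, that is,
\begin{equation}\label{eq:ibp}
m+\sigma^2\,\E\nabla V(Z)=z .
\end{equation}
So we must show that $\|\E\nabla V(Z)-\nabla V(m)\|\le\frac12\sigma^2M\sqrt d$. For $s\in[0,1]$, consider the random matrix $A_s:=\nabla^2V\big(m+s(Z-m)\big)$. The fundamental theorem of calculus and $\E[Z-m]=0$ give
\[
\E\nabla V(Z)-\nabla V(m)=\int_0^1\E\big[A_s\,(Z-m)\big]\,\dd s=\int_0^1\E\big[(A_s-\E A_s)(Z-m)\big]\,\dd s .
\]
Apply \eqref{eq:poincare} to each coordinate of $Z$ and to each entry of $A_s$, and sum:
\begin{align*}
\E\|Z-m\|^2&\le\sigma^2d,\\
\E\|A_s-\E A_s\|_F^2&\le\sigma^2s^2\,\E\big\|\nabla^3V\big(m+s(Z-m)\big)\big\|_F^2\le\sigma^2s^2M^2 .
\end{align*}
By $\|Av\|\le\|A\|_F\|v\|$ and the Cauchy--Schwarz inequality,
\[
\|\E\nabla V(Z)-\nabla V(m)\|\le\int_0^1\sigma sM\cdot\sigma\sqrt d\ \dd s=\tfrac12\sigma^2M\sqrt d .\qedhere
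\]
\end{proof}

\subsection{Analysis of the iterates}\label{app:iterates}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $m_k:=\MMSE_{\sigma_k}(x_k)$ and $r_k:=m_k+\sigma_k^2\nabla V(m_k)-x_k$. Subtracting the first identity in \eqref{eq:ideal} gives
\begin{equation}\label{eq:difference}
(m_k-x^\star)+\sigma_k^2\big(\nabla V(m_k)-\nabla V(x^\star)\big)=(x_k-\bar x_k)+r_k .
\end{equation}
Take the inner product with $m_k-x^\star$. Since $V$ is convex, $\langle\nabla V(m_k)-\nabla V(x^\star),m_k-x^\star\rangle\ge0$, and hence
\begin{equation}\label{eq:onestep}
\|m_k-x^\star\|\le\|x_k-\bar x_k\|+\|r_k\|\le\|x_k-\bar x_k\|+\frac{\tau^2M\sqrt d}{2(k+1)^2},
\end{equation}
where the last step is Proposition~\ref{prop:residual}. The recursion and the second identity in \eqref{eq:ideal} give $x_{k+1}-\bar x_{k+1}=\frac{k+1}{k+2}(m_k-x^\star)$. Therefore
\begin{equation}\label{eq:telescope}
(k+2)\,\|x_{k+1}-\bar x_{k+1}\|\le(k+1)\,\|x_k-\bar x_k\|+\frac{\tau^2M\sqrt d}{2(k+1)} .
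\end{equation}
Summing from $x_0=\bar x_0$ proves \eqref{eq:main}. Since $\|\bar x_k-x^\star\|=\|y-x^\star\|/(k+1)$, the triangle inequality gives \eqref{eq:rate}. Both $1$ and $(1+\ln k)/2$ are smaller than $\ln k+7$, so \eqref{eq:original} follows.
\end{proof}

\section{Complements}\label{app:more}

\subsection{The logarithm is necessary}\label{app:tight}

\begin{proposition}[Optimality of the coefficient]
Let $d=1$, $y=0$ and $\tau>0$. For $\delta>0$, let $p\propto e^{-W}$ with $W(x)=\frac12\delta^2x^2+\delta x-\sin(\delta x)$. Then Assumptions~\ref{ass:convex} and~\ref{ass:third} hold with $M=\delta^3$, we have $x^\star=\bar x_k=0$, and for each fixed $k\ge0$,
\[
\lim_{\delta\to0}\ \frac{(k+1)\,x_k}{\tau^2M}=-\frac{H_k}2 .
\]
\end{proposition}

\begin{proof}
We have $V'(x)=\delta^2x+\delta-\delta\cos(\delta x)$. Hence $V'(0)=0$, $0\le V''\le2\delta^2$ and $V'''(x)=\delta^3\cos(\delta x)$, which gives every claim except the limit.

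We prove the limit by induction, the case $k=0$ being trivial. If it holds for $k$, then $x_k\to0$ as $\delta\to0$. Let $Z$ follow the posterior for $z=x_k$ and $\sigma=\sigma_k$. Since $W\ge0$ and $W\to0$ pointwise, dominated convergence shows that the moments of $Z$ tend to those of $\mathcal N(0,\sigma_k^2)$. By \eqref{eq:ibp} and $|\cos t-1+t^2/2|\le t^4/24$,
\[
r_k=\sigma_k^2\,\delta\,\big(\E\cos(\delta Z)-\cos(\delta m_k)\big)=-\tfrac12\sigma_k^4\delta^3+o(\delta^3).
\]
Since $|V'(m_k)|\le2\delta^2|m_k|$, equation \eqref{eq:difference} gives $m_k=(1+O(\delta^2))(x_k+r_k)$. Thus
\[
(k+2)\,x_{k+1}=(k+1)\,m_k=-\tfrac12\tau^2\delta^3\Big(H_k+\frac1{k+1}\Big)+o(\delta^3).\qedhere
\]
\end{proof}

Here $\delta$ is chosen after $k$. The example concerns bounds that are uniform over priors, and makes no claim about the asymptotic rate for a single prior.

\subsection{Extensions to approximate scores and affine subspaces}\label{app:ext}

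\paragraph{Approximate scores.}
By Tweedie's formula $\MMSE_\sigma(z)=z+\sigma^2\nabla\ln p_\sigma(z)$, an additive score error $\xi_k$ replaces $m_k$ by $m_k+\sigma_k^2\xi_k$ in the update. Suppose that $\|\xi_k\|\le\xi$ for all $k$. Inequality \eqref{eq:onestep} holds for any input $x_k$, and now
\[
(k+2)(x_{k+1}-\bar x_{k+1})=(k+1)(m_k-x^\star)+\tau\xi_k .
\]
The right-hand side of \eqref{eq:telescope} therefore increases by $\tau\xi$. Those of \eqref{eq:main} and \eqref{eq:rate} increase by $k\tau\xi/(k+1)\le\tau\xi$.

\paragraph{Affine subspaces.}
Suppose that the prior is carried by an affine subspace $S$, with a density on $S$ that satisfies both assumptions there. The minimum in \eqref{eq:prox} is then taken over $S$. Let $P$ be the orthogonal projection onto $S$. For $x\in S$ we have $\|x-z\|^2=\|x-Pz\|^2+\|z-Pz\|^2$. Hence $\MMSE_\sigma(z)$ is the denoiser within $S$ applied to $Pz$, and $x^\star$ is the proximal point of $Py$ within $S$.

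It follows that $(Px_k)$ is the \ref{eq:rec} sequence in $S$ with observation $Py$, and that $(P\bar x_k)$ is its comparison sequence. Moreover,
\[
x_k-Px_k=\frac{y-Py}{k+1}=\bar x_k-P\bar x_k ,
\]
so $x_k-\bar x_k=Px_k-P\bar x_k$. Theorem~\ref{thm} applied in $S$ gives \eqref{eq:main}, and hence \eqref{eq:rate}, with $\dim S$ in place of $d$.

\subsection{The Poincar\'e inequality from Pr\'ekopa's theorem}\label{app:poincare}

We recall a classical argument; see \citet{bobkov} and \citet{cordero} for the relation between these inequalities. The theorem of \citet{prekopa} is a direct consequence of the Pr\'ekopa--Leindler inequality. It states that if $I$ is an interval and $\Phi$ is convex on $\R^d\times I$, then $\varphi(t):=-\ln\int e^{-\Phi(x,t)}\,\dd x$ is convex on $I$.

Let $U$ be as in \eqref{eq:poincare}, let $h\in C_c^\infty(\R^d)$ and $\eta>0$, and set
\[
\Phi(x,t):=U(x)+t\,h(x)+\tfrac12t^2\big(\sigma^2\|\nabla h(x)\|^2+\eta\big).
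\]
For $|t|\le1$, the second derivative of $\Phi$ in a direction $(v,a)\in\R^d\times\R$ is at least
\[
\big\|\sigma^{-1}v+a\,\sigma\nabla h(x)\big\|^2+\eta a^2-C|t|\,(\|v\|^2+a^2),
\]
where $C$ depends only on $h$ and $\sigma$. Since $\nabla h$ is bounded, the first two terms form a quadratic form that is positive definite uniformly in $x$. Thus $\Phi$ is convex on $\R^d\times I$ for a small interval $I$ around $0$, and
\[
0\le\varphi''(0)=\sigma^2\,\E\|\nabla h(Z)\|^2+\eta-\Var h(Z).
\]
Letting $\eta\to0$ gives \eqref{eq:poincare} for $h\in C_c^\infty(\R^d)$. Cutting off and mollifying approximates any Lipschitz function, together with its gradient, in $L^2(e^{-U}\dd x)$, which gives the general case.

\end{document}
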